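# A Short Proof of the Threshold Characterization of Optimal Adversarial Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roussillon and Loiseau study a Bayesian game in which a defender picks an arbitrary classifier against an attacker of unknown type. Their main result says that a randomized threshold classifier with one parameter per type is optimal, and that its parameters maximize an explicit function. We prove this by maximizing one linear function over one polytope in two different orders. The polytope does not depend on the data distribution. Their theorem on exact training therefore follows from a union bound, without the stochastic programming theorem used in the original proof. The same polytope gives the reduction behind their online regret bound.

## 1 Introduction

A fraud or spam detector faces opponents who choose their data with the detector in mind. Dritsoula et al. [2] model this as a game in which every classifier is allowed. Roussillon and Loiseau [8] add general payoffs and $m$ attacker types. Their main result (Proposition 1 and Theorem 1 of [8]) is that $m$ numbers describe an optimal defense, however large the set of data is.

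The proof in [8] constructs a defense from a vector of attacker gains, constructs a vector of gains from a defense, and bounds the payoff along each construction. The obstacle emphasized there is that the achievable gain vectors need not form a convex set. Similar estimates are made again for the linear program and for online learning, and the training guarantee is imported from stochastic programming. *Is there one elementary fact behind all of these statements?*

There is: the pairs consisting of a defense and an *upper bound* on the gains it allows form a polytope. Our contributions are as follows.

1. We prove the characterization by exchanging two maxima over this polytope (Theorem 1). The value of the game comes out directly as an equality, with no duality or minimax theorem.
2. We prove that training returns an exact optimum except with exponentially small probability (Theorem 2). Markov's inequality and the finiteness of the vertex set replace the imported theorem.
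3. We recover the regret bound (Theorem 3) and the extension to compact sets of data.

The original proof of the characterization is already elementary and uses the same monotonicity. The saving in item 1 is correspondingly modest: its two estimates and their comparison become a single identity. The saving in item 2 is larger, since an external theorem is removed. No result of [8] is assumed.

### 1.1 Related work

**Adversarial classification games:** The model, the theorems and the formula for the optimal defense are due to [8], which has the only earlier proof of the characterization that we know. Up to bounds on the variables, our polytope is the feasible set of the linear program in [8, Proposition 2]. There it is a computational tool introduced after the characterization, whereas we start from it. Detection probabilities and their realization by random thresholds appear in [2].

**Security games:** Computing the least coverage that holds an attacker to a given payoff is the idea of the ORIGAMI algorithm [3]. Li et al. [5] use one utility threshold per attacker type.

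**Convex and stochastic optimization:** Epigraph variables and partial maximization are textbook devices [1, §4.1.3]. The training theorem of [8] invokes [9, Theorem 15], which goes back to Shapiro and Homem-de-Mello [10]. Reducing such a statement to finitely many exponential bounds is the approach of [10] and [4], and union bounds over vertices are standard [7, Chapter 1]. Here the polytope supplies the finite set at no further cost.

## 2 Model

We recall the game of [8] and make its sign conventions explicit.

### 2.1 Setting and notation

Let $\mathcal V$ be a nonempty finite set of data vectors. With probability $1-p_a$, a sample is a non-attack drawn from $P_0$. Otherwise it is chosen by an attacker, who has type $i\in\{1,\dots,m\}$ with probability $p_i$. Type $i$ playing $v$ gains $U_i^u(v)$ if undetected and $-U_i^d(v)$ if detected. A false alarm on $v$ costs the defender $C_{\rm fa}(v)$. Put

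$$
s_i(v)=U_i^u(v)+U_i^d(v),\qquad q_i=p_ap_i,\qquad w(v)=(1-p_a)C_{\rm fa}(v)P_0(v).
$$

We assume $s_i\ge0$ and $C_{\rm fa}\ge0$ (see Section 2.3). If $v$ is detected with probability $x$, type $i$ expects to gain

$$
a_i(v,x)=U_i^u(v)-x\,s_i(v).
$$

A defender strategy $\beta$ is a distribution on the classifiers $c:\mathcal V\to\{0,1\}$. Its detection function is $\pi^\beta(v)=\Pr_{c\sim\beta}[c(v)=1]$. An attacker strategy $\alpha$ consists of one distribution $\alpha^i$ on $\mathcal V$ per type. The payoff of type $i$ and the defender's payoff averaged over types are

$$
U_i^A(\alpha,\beta)=\sum_v\alpha^i_v\,a_i(v,\pi^\beta(v)),\qquad
U(\alpha,\beta)=-\sum_iq_iU_i^A(\alpha,\beta)-\sum_vw(v)\pi^\beta(v). \tag{1}
$$

A pair $(\alpha^*,\beta^*)$ is a *Bayesian Nash equilibrium* (BNE) if $\beta^*$ maximizes $U(\alpha^*,\cdot)$ and $\alpha^*$ maximizes $\sum_ip_iU_i^A(\cdot,\beta^*)$. Every finite game has a mixed equilibrium [6], although our proofs do not use this. A strategy $\beta$ is *min-max* if it maximizes $\min_\alpha U(\alpha,\beta)$.

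Finally, let

$$
\underline G_i=\max_v\big(-U_i^d(v)\big),\qquad \overline G_i=\max_vU_i^u(v),\qquad B=\prod_i[\underline G_i,\overline G_i].
$$

Inequalities between vectors are coordinatewise.

### 2.2 Preliminary: random thresholds

For $\pi\in[0,1]^{\mathcal V}$, let $\beta_\pi$ be the strategy that draws $\tau$ uniformly from $[0,1]$ and flags $v$ when $\pi(v)\ge\tau$. Its detection function is $\pi$. Thus $\pi^\beta$ ranges over all of $[0,1]^{\mathcal V}$.

### 2.3 Model discussion

The sign conditions say that detection does not help the attacker and that false alarms do not help the defender. The payoffs in [8] are described as arbitrary, but the proof there uses both conditions, and the value formula fails without either one.

To see this, take $m=1$, $p_a=1/2$, $P_0$ uniform on $\{v_1,v_2\}$, and $(U^u,U^d,C_{\rm fa})=(2,-1,0)$ at $v_1$.

- With the triple $(1,0,-1)$ at $v_2$, the value is $-1/4$, while the formula of [8] gives $-1/2$.
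- With the triple $(0,-1,1)$ at $v_2$, the value is $-1/2$, while the formula of [8] gives $-3/4$.

We allow $s_i(v)=0$, where the formula of [8] is undefined.

## 3 BNE characterization and computation

We first state the characterization and introduce the polytope that proves it. We then apply the polytope to training.

### 3.1 Equilibrium characterization

**Definition 1.** For $G\in\mathbb R^m$ and $\pi\in\mathbb R^{\mathcal V}$, let

$$
\pi_G(v)=\max\Big\{0,\ \max_{i:\,s_i(v)>0}\frac{U_i^u(v)-G_i}{s_i(v)}\Big\},\qquad
\Phi(\pi,G)=-\sum_iq_iG_i-\sum_vw(v)\pi(v),
$$

where an empty maximum is $-\infty$. The *minimum gain function* is $U^D(G)=\Phi(\pi_G,G)$. The set $\mathcal C^T_G$ consists of the *threshold classifiers* $v\mapsto\mathbf 1_{\pi_G(v)\ge\tau}$, for $\tau\in[0,1]$.

Since $U^D$ is continuous, it has a maximizer on $B$. The next theorem contains Lemma 1, Proposition 1 and Theorem 1 of [8].

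**Theorem 1.** *Let $G^*$ be any maximizer of $U^D$ on $B$.*

*(a) We have $\max_\beta\min_\alpha U(\alpha,\beta)=U^D(G^*)$, and every strategy with detection function $\pi_{G^*}$ is min-max. One such strategy is $\beta^\circ=\beta_{\pi_{G^*}}$, which uses only classifiers in $\mathcal C^T_{G^*}$.*

*(b) For every BNE $(\alpha^*,\beta^*)$, the strategy $\beta^*$ is min-max and*

$$
U(\alpha^*,\beta^\circ)=U(\alpha^*,\beta^*)=U^D(G^*).
$$

The proof is in Appendix A.1. It maximizes the linear function $\Phi$ over the polytope

$$
K=\big\{(\pi,G)\in[0,1]^{\mathcal V}\times B:\ a_i(v,\pi(v))\le G_i\ \text{ for all } i,v\big\}.
$$

Maximizing first over $G$ leaves the defender's worst-case payoff. Maximizing first over $\pi$ leaves $U^D$. Since $G$ is only an upper bound on the gains, the question of which gain vectors are achievable does not arise.

### 3.2 Scalable approximate computation

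A labeled sample $\xi$ is the attacker type $i$ with probability $q_i$, and the non-attack $v$ with probability $(1-p_a)P_0(v)$. Set

$$
\varphi(\pi,G;i)=-G_i,\qquad \varphi(\pi,G;v)=-C_{\rm fa}(v)\pi(v),
$$

so that $\Phi=\mathbb E\,\varphi(\cdot\,;\xi)$. (The minus signs, omitted in [8], are needed for this identity.) Given independent samples $\xi_1,\dots,\xi_N$, let $\Phi_N=\frac1N\sum_n\varphi(\cdot\,;\xi_n)$. The training algorithm of [8] maximizes $G\mapsto\Phi_N(\pi_G,G)$ on $B$. Let $\hat{\mathcal S}$ be its set of maximizers.

**Theorem 2** ([8, Theorem 2]). *Let $p_N=\Pr[\hat{\mathcal S}\subseteq\arg\max_BU^D]$. There are $C<\infty$ and $\rho\in(0,1)$, depending on the game, such that $1-p_N\le C\rho^N$ for all $N\ge1$. In particular, with $\log0=-\infty$,*

$$
\limsup_{N\to\infty}\frac1N\log(1-p_N)<0.
$$

The proof is in Appendix A.2. Sampling changes the linear objective but leaves $K$ fixed. Training can therefore fail only if one of finitely many suboptimal vertices looks at least as good as a true optimum.

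## 4 Online learning

We now let $\xi_1,\dots,\xi_T$ be an arbitrary sequence of attacker types and non-attacks. Attackers best respond to the detection function in use. The expected loss $\ell_t(\pi)$ of $\pi$ in round $t$ is thus $\max_va_i(v,\pi(v))$ if $\xi_t=i$, and $C_{\rm fa}(v)\pi(v)$ if $\xi_t=v$.

The online algorithm of [8] starts from any $G^1\in B$ and plays $\pi_{G^t}$ in round $t$. It then takes a subgradient $\gamma_t$ at $G^t$ of the convex function $f_t(G)=-\varphi(\pi_G,G;\xi_t)$ on $\mathbb R^m$. The next point $G^{t+1}$ is the Euclidean projection of $G^t-\gamma_t/\sqrt t$ onto $B$.

**Theorem 3** ([8, Theorem 3]). *Let $D=\|\overline G-\underline G\|_2$ and $L=\max\{1,\max_{i,v:\,s_i(v)>0}C_{\rm fa}(v)/s_i(v)\}$. The Stackelberg regret satisfies*

$$
\sum_{t=1}^T\ell_t(\pi_{G^t})-\min_{\pi\in[0,1]^{\mathcal V}}\sum_{t=1}^T\ell_t(\pi)\ \le\ \frac{D^2\sqrt T}2+\Big(\sqrt T-\frac12\Big)L^2.
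$$

The proof is in Appendix A.3. The description of $K$ reduces the statement to Zinkevich's estimate [12], which we reproduce without claiming to simplify it.

## 5 Concluding remarks

The game and its $m$-parameter reduction are two partial maximizations of the same linear program. The reduction is explicit because each constraint involves only one detection probability, so once $G$ is fixed these probabilities can be lowered independently. Exact training is possible because the data distribution enters only the objective.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $g_i(\pi)=\max_va_i(v,\pi(v))$. The map $g$ is non-increasing, with $g(0)=\overline G$ and $g(1)=\underline G$, so it sends $[0,1]^{\mathcal V}$ into $B$. For $\pi\in[0,1]^{\mathcal V}$ and $G\in B$, solving the constraints of $K$ for either variable gives

$$
G\ge g(\pi)\iff(\pi,G)\in K\iff\pi\ge\pi_G. \tag{2}
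$$

(A constraint with $s_i(v)=0$ reads $-U_i^d(v)\le G_i$ and holds throughout $B$.) Taking $\pi\equiv1$ in (2) shows that $\pi_G\le1$.

(a) The function $\Phi$ is non-increasing in every coordinate. By (2), its maximum on $K$ with $G$ fixed is $\Phi(\pi_G,G)=U^D(G)$. Its maximum with $\pi=\pi^\beta$ fixed is $\Phi(\pi,g(\pi))$, which equals $\min_\alpha U(\alpha,\beta)$ by (1). Hence

$$
\max_\beta\min_\alpha U(\alpha,\beta)=\max_K\Phi=\max_BU^D. \tag{3}
$$

The pair $(\pi_{G^*},G^*)$ attains the middle maximum, so every $\beta$ with $\pi^\beta=\pi_{G^*}$ attains the left one. By Section 2.2, $\beta^\circ$ is such a strategy and is supported on $\mathcal C^T_{G^*}$.

(b) The false alarm term in (1) does not involve $\alpha$, so $\alpha^*$ minimizes $U(\cdot,\beta^*)$. Using (a) twice, and then that $\beta^*$ is a best response, we get

$$
U(\alpha^*,\beta^*)=\min_\alpha U(\alpha,\beta^*)\le U^D(G^*)\le U(\alpha^*,\beta^\circ)\le U(\alpha^*,\beta^*).
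$$

Equality holds throughout. ∎

**Remark.** At a maximizer of $\Phi$, no coordinate of positive weight can be lowered within $K$. Applied to $(\pi_{G^*},G^*)$, this shows that a best-responding type $i$ gains exactly $G_i^*$ whenever $q_i>0$.

The same observation gives a converse to (a). If $\beta$ is min-max and $G=g(\pi^\beta)$, then $(\pi^\beta,G)$ maximizes $\Phi$. Hence $G$ maximizes $U^D$, and $\pi^\beta(v)=\pi_G(v)$ wherever $w(v)>0$.

### A.2 Proof of Theorem 2

A bounded intersection of finitely many closed half-spaces is the convex hull of a finite set [11, Theorem 1.1]. Write $K=\operatorname{conv}Z$ with $Z$ finite, and fix a maximizer $z^*$ of $\Phi$ on $K$. Call $z\in Z$ *bad* if $\Phi(z)<\Phi(z^*)$.

For bad $z$, the variable $X=\varphi(z;\xi)-\varphi(z^*;\xi)$ takes finitely many values and has negative mean. The function $\lambda\mapsto\mathbb Ee^{\lambda X}$ equals $1$ at $0$ and has negative derivative there, so it takes a value $\rho_z<1$ at some $\lambda>0$. By Markov's inequality and independence,

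$$
\Pr[\Phi_N(z)\ge\Phi_N(z^*)]\le\rho_z^N. \tag{4}
$$

Suppose that the event in (4) occurs for no bad $z$, and let $\hat G\in\hat{\mathcal S}$. Since $\Phi_N$ is non-increasing, (2) shows that $\hat z=(\pi_{\hat G},\hat G)$ maximizes $\Phi_N$ on $K$.

Write $\hat z$ as a convex combination, with positive weights, of points of $Z$. By linearity each of these points also maximizes $\Phi_N$ on $K$, so none is bad. Hence $\Phi(\hat z)=\Phi(z^*)$, and by (3) $\hat G$ maximizes $U^D$. The union bound now gives

$$
1-p_N\le\sum_{z\text{ bad}}\rho_z^N. \qquad ∎
$$

### A.3 Proof of Theorem 3

By (2), $g(\pi_G)\le G$ and $\pi_{g(\pi)}\le\pi$. Thus $\ell_t(\pi_G)\le f_t(G)$ and $f_t(g(\pi))\le\ell_t(\pi)$. It therefore suffices to bound $\sum_t\big(f_t(G^t)-f_t(G)\big)$ for each $G\in B$.

Each $f_t$ is a maximum of affine functions whose gradients have norm at most $L$, so $\|\gamma_t\|_2\le L$. Put $d_t=\|G^t-G\|_2\le D$. Projection onto $B$ does not increase the distance to $G$, so

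$$
f_t(G^t)-f_t(G)\le\langle\gamma_t,G^t-G\rangle\le\frac{\sqrt t}2\big(d_t^2-d_{t+1}^2\big)+\frac{L^2}{2\sqrt t}.
$$

The theorem follows by summing over $t$, since $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$ and

$$
\sum_{t\le T}\sqrt t\,\big(d_t^2-d_{t+1}^2\big)\le\sum_{t\le T}\big(\sqrt t-\sqrt{t-1}\big)d_t^2\le D^2\sqrt T. \qquad ∎
$$

## Appendix B: Continuous game

In [8, Appendix D], $\mathcal V$ is a compact metric space and the payoffs are continuous. The defender chooses from a class $\mathcal D$ of Lipschitz functions $\mathcal V\to[0,1]$ that is assumed to contain $\pi_G$ for every $G\in B$.

Replace $[0,1]^{\mathcal V}$ by $\mathcal D$ in the definition of $K$, and replace sums over $v$ by integrals. Neither (2) nor the exchange of maxima in (3) uses the finiteness of $\mathcal V$. The same proof therefore shows that $\pi_{G^*}$ is min-max in the continuous game for every maximizer $G^*$ of $U^D$ on $B$.
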